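\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for Robust Sparse Recovery with Nonconvex Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of the convergence theorem of Wen, Yang, Pei, Yu and Liu for a linearized alternating direction method of multipliers (ADMM) with a smoothed $\ell_1$-loss and a nonconvex penalty. The Kurdyka--{\L}ojasiewicz (KL) inequality is used only for the original objective, and the desingularizing function is applied to the tail sums of the squared step lengths. As a result, no subgradient of a merit function, bound on the multipliers, or uniformized KL inequality is needed. The printed theorem omits two hypotheses that its original proof uses, and we show by examples that neither can simply be dropped. Our hypotheses are implied by those two, and our range of parameters is larger. The argument also covers the hard-thresholding, SCAD and minimax concave penalties, which are not coercive, without assuming bounded iterates.
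\end{abstract}

\section{Introduction}

In compressive sensing, a sparse vector $\bx\in\R^n$ is estimated from noisy measurements $\by=\bA\bx+\mathbf{n}$, where $\bA\in\R^{m\times n}$. An $\ell_1$-loss protects the estimate against outliers in $\mathbf{n}$, and a nonconvex penalty $P$ reduces its bias. Wen, Yang, Pei, Yu and Liu \cite{wen} combined the two in the problem
\begin{equation}\label{prob}
\min_{\bx}\; F(\bx):=P(\bx)+f(\bA\bx-\by)
\end{equation}
where $f(\bv)=\mu^{-1}\sum_i(v_i^2+\varepsilon^2)^{1/2}$ and $\mu,\varepsilon>0$. They solved it by a linearized ADMM with proximal parameters $\tau_1,\tau_2>0$ and penalty parameter $\rho$. Their main result \cite[Theorem 1]{wen} asserts that the whole sequence of iterates converges to a stationary point when $\tau_1\lambda_{\max}(\bA^T\bA)<1$ and
\begin{equation}\label{rho}
\rho>\frac{\sqrt{36\varepsilon^2+28\tau_2\varepsilon+17\tau_2^2}+\tau_2-2\varepsilon}{2\mu\tau_2\varepsilon}.
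\end{equation}

As printed, that theorem asks only that $P$ be a proper, lower semicontinuous Kurdyka--{\L}ojasiewicz (KL) function. Its proof also uses the coercivity of $P$ \cite[Appendix D]{wen} and the KL property of a merit function $\tilde\cL$ of four vector variables \cite[Appendix F]{wen}. Neither follows from the printed hypotheses, and the statement is false if either is omitted (Section V). We therefore take the theorem of \cite{wen} to be the statement with both included.

The proof in \cite{wen} consists of five lemmas and a finite-length argument, for which the reader is referred elsewhere. It follows the usual plan for nonconvex ADMM, found in Li and Pong \cite{lp}, Wang, Yin and Zeng \cite{wyz}, and Bo\c{t} and Nguyen \cite{bn}. For methods that linearize both blocks, the closest analyses are those of Liu, Shen and Gu \cite{lsg} and of Yashtini \cite{yash}, the latter including convergence of the whole sequence. In this plan one shows that a merit function decreases, bounds the primal and dual iterates, estimates a subgradient of the merit function block by block, and studies its values at cluster points. Finite length then comes from a recurrence between successive step lengths. That recurrence is justified either by an induction that traps the iterates in a ball \cite{abs}, or by a uniformized KL inequality \cite{bst}.

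Some analyses impose the KL property on the objective itself. Qiu \emph{et al.} \cite{qiu} do so for smooth problems with approximate descent. Recently, Lin \emph{et al.} \cite{lin} did so for ADMM with a nonsmooth second block, assuming a KL exponent, prox-regular data, bounded level sets and a sufficiently large penalty parameter. These results do not include a general lower semicontinuous $P$ under \eqref{rho}. In this paper we also work with the objective, and use this choice to shorten the proof.

\subsection{Contributions}

First, we prove the theorem of \cite{wen} from two one-step estimates and a summation lemma. The first estimate is the usual descent computation, arranged so that the decreasing quantity exceeds $F(\bx^k)$ by at most a multiple of the squared step. The simplification lies in what follows it.
\begin{itemize}
\item One quadratic minorant of $F$ replaces the blockwise subgradient estimates. It also gives the value and the stationarity of the cluster points. The auxiliary variable and the multiplier never have to be bounded.
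\item We desingularize the tail sum of the squared steps, whose decrement is exactly the current squared step. Each step is then bounded by a telescoping difference, with no recurrence to solve.
\item This bound can be summed over any set of indices. Hence the pointwise KL property suffices, and there is no trapping induction or uniformization lemma.
\end{itemize}
Tail integrals and estimates on subsets of times were used for parabolic equations by Feireisl and Simondon \cite{fs}, and our summation lemma is a discrete relative of their argument. The square root that absorbs a quadratic error is familiar from the calculus of KL exponents \cite{lp2}.

Second, we cover all the penalties listed in \cite{wen}. Three of the five are bounded, so the coercivity argument there does not apply to them. We replace the iterates by bounded representatives along the null space of $\bA$. Huang \emph{et al.} \cite{huang} used such a replacement to prove that minimizers exist.

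Finally, we give the two counterexamples to the printed statement.

\subsection{Outline and Notations}

Section II recalls the KL property and Section III the algorithm. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The lemmas and theorems are proved in the appendices.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, and $\partial$ is the limiting subdifferential. We use two elementary facts \cite[8.3, 8.8]{rw}. If $G(\bx)$ is finite and $G(\bx+\bh)\ge G(\bx)+\langle\bxi,\bh\rangle-O(\|\bh\|^2)$ for small $\bh$, then $\bxi\in\partial G(\bx)$. If $g$ is $C^1$, then $\partial(G+g)=\partial G+\nabla g$.

\section{KL Property for Sparsity Inducing Penalties}

A proper, lower semicontinuous function $G$ is a \emph{KL function} if the following holds at each $\bar\bx$ with $\partial G(\bar\bx)\neq\emptyset$. There are an open set $U\ni\bar\bx$, a number $\eta>0$, and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and a positive continuous derivative on $(0,\eta)$, such that
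\begin{equation}\label{kl}
\varphi'\big(G(\bx)-G(\bar\bx)\big)\,\|\bxi\|\ge1
\end{equation}
whenever $\bx\in U$, $0<G(\bx)-G(\bar\bx)<\eta$ and $\bxi\in\partial G(\bx)$.

We call $P$ \emph{saturating} if $P(\bx)=\sum_ip_i(x_i)$, where each $p_i$ is proper, lower semicontinuous, and constant on each of $(-\infty,-b]$ and $[b,\infty)$ for some $b>0$. The penalties of \cite{wen} fall into two groups.

(i) The soft-thresholding penalty $\sum_i|x_i|$ and the $\ell_q$-penalty $\sum_i|x_i|^q$, $0<q<1$, are coercive.

(ii) The hard-thresholding (including $\ell_0$), smoothly clipped absolute deviation (SCAD) and minimax concave (MC) penalties are saturating.

In all these cases $F$ is a KL function. Indeed, $f$ and the penalties in (ii) are semialgebraic, and $|t|^q=\exp(q\log|t|)$ for $t\ne0$. So $F$ is definable in the real exponential field, which is o-minimal \cite{wilkie}, and every proper, lower semicontinuous function definable in an o-minimal structure is a KL function \cite{bdls,abrs}. These cited facts serve only to check the hypothesis for particular penalties.

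\section{The Algorithm}

Set
\[
L=\frac1{\mu\varepsilon},\quad \alpha=\frac{\rho}{\tau_1},\quad \beta=\frac1{\mu\tau_2},\quad M=\max\{\beta,L-\beta\}.
\]
The loss $f$ is nonnegative and coercive. Its Hessian is diagonal, with entries $\mu^{-1}\varepsilon^2(v_i^2+\varepsilon^2)^{-3/2}\in(0,L]$.

The method splits \eqref{prob} by the constraint $\bA\bx-\by=\bv$, with multiplier $\bw$. For $\bz=(\bv,\bx,\bw)$, define the residuals
\[
\br=\bA\bx-\by-\bv,\qquad \bs=\bw+\nabla f(\bv)
\]
and the augmented Lagrangian
\[
\cL(\bz)=P(\bx)+f(\bv)-\langle\bw,\br\rangle+\tfrac\rho2\|\br\|^2 .
\]
The point $\bz$ is \emph{stationary} if $\br=\bs=\bo$ and $\bA^T\bw\in\partial P(\bx)$.

When discussing the step from $\bz^{k-1}$ to $\bz^k$, we drop the index $k-1$ and write $+$ for the index $k$. We put $\Delta\bx=\bx^+-\bx$, and likewise for $\bv$ and $\bw$. The updates (17), (23) and (16) of \cite{wen} are\footnote{Formula (17) of \cite{wen} prints the proximal weight as $\rho$. Its derivation and Appendix A there use $\rho/\tau_1$, as we do. The printed formula is the same iteration for the penalty $P/\tau_1$.}
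\begin{gather}
\bx^+\in\arg\min_{\mathbf{u}}\Big\{P(\mathbf{u})+\langle\rho\br-\bw,\bA\mathbf{u}\rangle+\tfrac\alpha2\|\mathbf{u}-\bx\|^2\Big\}\label{xstep}\\
\bw^+=\bw-\rho\br^+=-\nabla f(\bv)-\beta\Delta\bv.\label{vstep}
\end{gather}
The second equality in \eqref{vstep} is the linear equation that determines $\bv^+$. Any starting point and any choice of minimizers in \eqref{xstep} are allowed, and minimizers exist whenever $P$ is bounded below. Since $P(\bx^1)$ is finite, we may discard one iterate and assume that $P(\bx^0)$ is finite.

From \eqref{vstep} and the definitions,
\begin{gather}
\Delta\bw=-\rho\br^+=-\bs-\beta\Delta\bv,\qquad \|\bs^+\|\le M\|\Delta\bv\|,\label{res1}\\
\br+\bA\Delta\bx=\br^++\Delta\bv.\label{res2}
\end{gather}
The inequality holds because $\bs^+=\nabla f(\bv^+)-\nabla f(\bv)-\beta\Delta\bv$ and $\|\nabla^2f-\beta\mathbf{I}\|\le M$. In terms of the step length
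\[
\delta_k=\|\bz^k-\bz^{k-1}\|,
\]
it follows that $\br^k$, $\bs^k$ and $\br^{k-1}$ are all $O(\delta_k)$. Here and in Lemmas 1 and 2, the constants depend only on $\bA$, $\mu$, $\varepsilon$, $\tau_1$, $\tau_2$ and $\rho$.

\section{Convergence Analysis}

Throughout, $P$ is proper and lower semicontinuous. All that we need from \eqref{rho} is
\begin{equation}\label{weak}
\rho\ge2L,\qquad \kappa:=\frac{\rho-L}2+\beta>\frac2\rho(\beta^2+M^2).
\end{equation}
To see that \eqref{rho} implies \eqref{weak}, write it as
\[
2\rho+2\beta-L>\sqrt{36\beta^2+28\beta L+17L^2}.
\]
The right side exceeds $2\beta+3L$, so $\rho>2L$. Squaring gives $\rho\kappa>2(\beta^2+(\beta+L)^2)$, and $M\le\beta+L$.

Under \eqref{weak}, fix $\theta>2/\rho$ with $\theta(\beta^2+M^2)<\kappa$, and put
\[
V_k=\cL(\bz^k)+\theta\|\bs^k\|^2 .
\]

\textbf{Lemma 1.} If $\tau_1\|\bA\|^2<1$ and \eqref{weak} holds, there are $c,C>0$ such that, for all $k\ge1$,
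\begin{equation}\label{desc}
V_k+c\delta_k^2\le V_{k-1},\qquad 0\le V_k-F(\bx^k)\le C\delta_k^2 .
\end{equation}

\textbf{Lemma 2.} After enlarging $C$ if necessary, for each $k\ge1$ there is a vector $\bxi^k$ such that, for all $\bh$,
\begin{equation}\label{minor}
\begin{gathered}
F(\bx^k+\bh)\ge F(\bx^k)+\langle\bxi^k,\bh\rangle-\tfrac\alpha2\|\bh\|^2,\\
\|\bxi^k\|\le C\delta_k .
\end{gathered}
\end{equation}

The next lemma does not refer to the algorithm. In particular, it assumes no relation between $\delta_k$ and $\bx^k-\bx^{k-1}$.

\textbf{Lemma 3.} Let $F$ be a KL function and $\{\bx^k\}$ any bounded sequence. Suppose that real numbers $V_k$, numbers $\delta_k\ge0$ and vectors $\bxi^k$ satisfy \eqref{desc}, and satisfy \eqref{minor} for $\|\bh\|\le1$. Then $\sum_k\delta_k<\infty$, and $\bo\in\partial F(\bar\bx)$ at every cluster point $\bar\bx$ of $\{\bx^k\}$.

The main theorem follows directly from these lemmas.

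\textbf{Theorem 1.} Let $F$ be a KL function, let $\tau_1\lambda_{\max}(\bA^T\bA)<1$, and let $\rho$ satisfy \eqref{rho}, or merely \eqref{weak}. Assume that $P$ is coercive, or merely that $\{\bx^k\}$ is bounded. Then the sequence $\{\bz^k\}$ generated by \eqref{xstep} and \eqref{vstep} has finite length and converges to a stationary point.

\textbf{Theorem 2.} If $P$ is saturating, Theorem 1 holds without the assumption of coercivity or boundedness.

By Section II, the two theorems give convergence for every penalty listed in \cite{wen}, under the conditions on $\tau_1$ and $\rho$ alone.

Theorem 1 contains the theorem of \cite{wen}, because the KL property used there implies that of $F$. The merit function in \cite{wen} is $\tilde\cL(\bz,\tilde\bv)=\cL(\bz)+c_2\|\bv-\tilde\bv\|^2$ with a constant $c_2>0$. Lift $\bx$ continuously by setting $\bv=\tilde\bv=\bA\bx-\by$ and $\bw=-\nabla f(\bv)$. At the lifted point,
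\[
\tilde\cL=F(\bx),\qquad \partial\tilde\cL=\{\bo\}\times\partial F(\bx)\times\{\bo\}\times\{\bo\}.
\]
So \eqref{kl} for $\tilde\cL$, restricted to lifted points, is \eqref{kl} for $F$.

The wider range \eqref{weak} has a practical consequence. The experiments in \cite{wen} take $\tau_2=\varepsilon$ and $\rho=3.2L$. For this $\tau_2$, condition \eqref{rho} requires $\rho>4L$, whereas \eqref{weak} requires only $\rho>\frac12(\sqrt{33}-1)L\approx2.37L$. Theorem 1 therefore covers the parameters used there.

\section{Counterexamples}

The following examples show why the printed statement needs additional hypotheses. They work for all parameters allowed in Theorem 1, and the proofs of the theorems do not depend on them.

\subsection{A KL Penalty That Is Not Coercive}

Let $\bA=(1,0)$ and $P(\bx)=e^{-x_2}$. The iteration is well defined, and $P$, $F$ and $\tilde\cL$ are KL functions, since they are definable in the real exponential field. But $\partial F/\partial x_2$ never vanishes, so there is no stationary point.

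\subsection{A Coercive KL Penalty}

We use a spiral, as in other examples of nonconvergence \cite{ama,bnoll}. Let $\bA=(1,0,0)$, $\by=-1$ and $0<a\le1$. Define
\[
\gamma(t)=\big(t^3,\,(1+t)\cos\log t,\,(1+t)\sin\log t\big)
\]
and let $\Gamma$ be the unit circle about the origin in the plane $x_1=0$. Let $P$ be $0$ on the compact set $\gamma((0,a])\cup\Gamma$ and $+\infty$ elsewhere. This penalty is proper, lower semicontinuous and coercive. It is a KL function vacuously, as it takes only one finite value. It is not separable, which the printed statement permits.

Start from $\bx^0=\gamma(a)$ with $\br^0=\bs^0=0$. Lemma 1 gives $c\delta_k^2\le V_0\le f(2)$. The residuals are $O(\delta_k)$ and $|f'|\le1/\mu$, so $|\rho\br^k-\bw^k|\le B$ for a constant $B>0$ independent of $k$ and $a$.

Write $x_1^k=t_k^3$ and $u_k=\max\{t_k,t_{k+1}\}$. The distance from $\bx^k$ to the first axis is $1+t_k$, so $|t_{k+1}-t_k|\le\|\bx^{k+1}-\bx^k\|$. Comparing $\bx^{k+1}$ with $\bx^k$ in \eqref{xstep} then gives $\frac\alpha2|t_{k+1}-t_k|^2\le B|t_{k+1}^3-t_k^3|$. Hence
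\begin{equation}\label{spiral}
|t_{k+1}-t_k|\le(6B/\alpha)\,u_k^2 .
\end{equation}
Choose $a\le\alpha/(12B)$. The right side of \eqref{spiral} is then at most $u_k/2$, so $t_k>0$ for all $k$ by induction.

Suppose that $\bx^k\to\bar\bx$. Inequality \eqref{limit} in Appendix C, whose proof does not use the KL property, gives $F(\bx)\ge F(\bar\bx)-\frac\alpha2\|\bx-\bar\bx\|^2$ near $\bar\bx$. This is impossible at a point $\gamma(t)$, because $F(\gamma(t))=f(1+t^3)$ has a positive derivative and $t$ can be decreased. Thus $t_k\to0$. The angles $\log t_k$ then tend to $-\infty$, and their increments tend to zero by \eqref{spiral}. Every point of $\Gamma$ is therefore a cluster point, a contradiction. So the iterates are bounded and do not converge.

\section{Conclusion}

The convergence of the linearized ADMM of \cite{wen} follows from a descent estimate, a quadratic minorant of the objective, and a telescoping bound on tail sums. The proof needs the KL property only for the objective and allows a smaller penalty parameter. It applies to coercive and to saturating penalties, and hence to all those for which the method was proposed.

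\appendices

\section{Proof of Lemma 1}

Let $c_0=(\alpha-\rho\|\bA\|^2)/2>0$. Compare $\bx^+$ with $\bx$ in \eqref{xstep}, use $\frac\alpha2\|\Delta\bx\|^2\ge\frac\rho2\|\bA\Delta\bx\|^2+c_0\|\Delta\bx\|^2$, and complete the square with \eqref{res2}:
\begin{multline*}
P(\bx^+)-\langle\bw,\br^++\Delta\bv\rangle+\tfrac\rho2\|\br^++\Delta\bv\|^2+c_0\|\Delta\bx\|^2\\
\le P(\bx)-\langle\bw,\br\rangle+\tfrac\rho2\|\br\|^2 .
\end{multline*}
Taylor's formula, with $\nabla f(\bv)$ taken from \eqref{vstep}, gives
\[
f(\bv^+)+\langle\bw-\rho\br^+,\Delta\bv\rangle+\big(\beta-\tfrac L2\big)\|\Delta\bv\|^2\le f(\bv).
\]
When these are added, the inner products with $\Delta\bv$ cancel. Since $\bw=\bw^++\rho\br^+$, the sum reads
\[
\cL(\bz^+)+c_0\|\Delta\bx\|^2+\kappa\|\Delta\bv\|^2-\tfrac1\rho\|\Delta\bw\|^2\le\cL(\bz).
\]
By \eqref{res1} we also have
\[
\|\bs^+\|^2-(\beta^2+M^2)\|\Delta\bv\|^2+\tfrac12\|\Delta\bw\|^2\le\|\bs\|^2 .
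\]
Adding $\theta$ times this inequality proves the first part of \eqref{desc}, with
\[
c=\min\big\{c_0,\ \kappa-\theta(\beta^2+M^2),\ \tfrac\theta2-\tfrac1\rho\big\}>0.
\]

For the second part, let $D=f(\bv^k+\br^k)-f(\bv^k)-\langle\nabla f(\bv^k),\br^k\rangle$, so that $0\le D\le\frac L2\|\br^k\|^2\le\frac\rho4\|\br^k\|^2$. Then
\[
V_k-F(\bx^k)=\tfrac\rho2\|\br^k\|^2-\langle\bs^k,\br^k\rangle+\theta\|\bs^k\|^2-D .
\]
This is $O(\delta_k^2)$, and it is at least $\frac1\rho\|\frac\rho2\br^k-\bs^k\|^2\ge0$. \hfill$\square$

\section{Proof of Lemma 2}

Comparing $\bx^+$ with $\bx^++\bh$ in \eqref{xstep} gives
\[
P(\bx^++\bh)\ge P(\bx^+)+\langle\bA^T(\bw-\rho\br)-\alpha\Delta\bx,\bh\rangle-\tfrac\alpha2\|\bh\|^2 .
\]
Add the tangent inequality for the convex function $f$ at $\bA\bx^+-\by=\bv^++\br^+$. This yields the minorant in \eqref{minor}, with
\[
\bxi^k=\bA^T\big(\nabla f(\bv^++\br^+)+\bw-\rho\br\big)-\alpha\Delta\bx .
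\]
Since $\|\nabla f(\bv^++\br^+)+\bw\|\le L\|\br^+\|+\|\bs^+\|+\|\Delta\bw\|$, we have $\bxi^k=O(\delta_k)$. \hfill$\square$

\section{Proof of Lemma 3}

Being lower semicontinuous and proper, $F$ is bounded below on bounded sets. By \eqref{desc}, $V_k$ therefore decreases to a finite limit $F_*$, and $\sum_k\delta_k^2<\infty$. Hence $F(\bx^k)\to F_*$ and $\bxi^k\to\bo$. Put $R_k=\frac c2\sum_{j\ge k}\delta_j^2$ and $K=c+C$. Summing \eqref{desc} over $j>k$ gives
\begin{equation}\label{tail}
2R_k\le c\delta_k^2+V_k-F_*\le F(\bx^k)-F_*+K\delta_k^2 .
\end{equation}

Let $\bar\bx$ be a cluster point and let $\|\bx-\bar\bx\|<1$. Take $\bh=\bx-\bx^k$ in \eqref{minor} and pass to the limit along a subsequence tending to $\bar\bx$:
\begin{equation}\label{limit}
F(\bx)\ge F_*-\tfrac\alpha2\|\bx-\bar\bx\|^2 .
\end{equation}
Lower semicontinuity gives $F(\bar\bx)\le F_*$. So \eqref{limit} shows both that $F(\bar\bx)=F_*$ and that $\bo\in\partial F(\bar\bx)$.

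Take $U,\eta,\varphi$ from the KL property of $F$ at $\bar\bx$, and define the increasing concave function
\[
\psi(t)=C\varphi(t)+2\sqrt{Kt}.
\]
Choose $k_0\ge1$ such that $R_k<\eta$ and $F(\bx^k)-F_*<\eta$ for all $k\ge k_0$. Consider any $k\ge k_0$ with $\bx^k\in U$ and $\delta_k>0$. If $K\delta_k^2\ge R_k$, then $\delta_k\sqrt{K/R_k}\ge1$. Otherwise \eqref{tail} gives $F(\bx^k)-F_*>R_k>0$. As $\bxi^k\in\partial F(\bx^k)$ and $\varphi'$ is nonincreasing, \eqref{kl} then gives $C\delta_k\varphi'(R_k)\ge1$. In both cases $\delta_k\psi'(R_k)\ge1$, and so
\[
\tfrac c2\delta_k\le\psi'(R_k)(R_k-R_{k+1})\le\psi(R_k)-\psi(R_{k+1}).
\]
The differences on the right are nonnegative for every $k\ge k_0$, and their sum is $\psi(R_{k_0})$. Therefore
\[
\sum_{k:\ \bx^k\in U}\delta_k<\infty .
\]
Finitely many such sets $U$ cover the compact set of cluster points, and their union contains $\bx^k$ for all large $k$. Thus $\sum_k\delta_k<\infty$. \hfill$\square$

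\section{Proof of Theorem 1}

By Lemma 1, $P(\bx^k)\le F(\bx^k)\le V_0$, so $\{\bx^k\}$ is bounded if $P$ is coercive. By Lemmas 1--3, $\sum_k\|\bz^k-\bz^{k-1}\|<\infty$. Hence $\bz^k$ converges to a point $\bz^*$, and $\bo\in\partial F(\bx^*)$. The residuals $\br^k$ and $\bs^k$ are $O(\delta_k)$, so they vanish at $\bz^*$. Consequently $\partial F(\bx^*)=\partial P(\bx^*)-\bA^T\bw^*$, and $\bz^*$ is stationary. \hfill$\square$

\section{Proof of Theorem 2}

A saturating $P$ is bounded below and $f$ is coercive. Since $F(\bx^k)\le V_0$, the sequence $\{\bA\bx^k\}$ is bounded. We construct a bounded sequence $\{\hat\bx^k\}$ such that
\begin{equation}\label{rep}
F(\hat\bx^k+\bh)=F(\bx^k+\bh)\quad\text{for }\|\bh\|\le1 .
\end{equation}

Start with $\bx=\bx^k$ and let $J=\{i:|x_i|>b+1\}$. If the columns of $\bA$ indexed by $J$ are linearly dependent, take a nonzero null vector of $\bA$ supported in $J$. Move $\bx$ along it, in a direction that decreases some $|x_i|$, until a coordinate in $J$ first reaches modulus $b+1$. This changes neither $\bA\bx$ nor $P(\bx+\bh)$ for $\|\bh\|\le1$, and it makes $J$ smaller.

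After at most $n$ moves we reach a point $\hat\bx^k$ satisfying \eqref{rep}, for which $J$ is empty or the submatrix $\bA_J$ is injective. The coordinates outside $J$ have modulus at most $b+1$, and
\[
\|\bA_J\hat\bx^k_J\|\le\|\bA\bx^k\|+\sqrt n\,(b+1)\|\bA\| .
\]
There are finitely many sets $J$, so $\{\hat\bx^k\}$ is bounded.

By \eqref{rep}, Lemma 3 applies to $\{\hat\bx^k\}$ with the original $V_k$, $\delta_k$ and $\bxi^k$. It gives $\sum_k\delta_k<\infty$. Thus $\{\bx^k\}$ is itself bounded, and Theorem 1 applies. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{wen} F. Wen, Y. Yang, L. Pei, W. Yu, and P. Liu, ``Efficient and robust recovery of sparse signal and image using generalized nonconvex regularization,'' arXiv:1703.07952, 2017.

\bibitem{lp} G. Li and T. K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25, pp. 2434--2460, 2015.

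\bibitem{wyz} Y. Wang, W. Yin, and J. Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol. 78, pp. 29--63, 2019.

\bibitem{bn} R. I. Bo\c{t} and D.-K. Nguyen, ``The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates,'' \emph{Math. Oper. Res.}, vol. 45, pp. 682--712, 2020.

\bibitem{lsg} Q. Liu, X. Shen, and Y. Gu, ``Linearized ADMM for non-convex non-smooth optimization with convergence analysis,'' arXiv:1705.02502, 2017.

\bibitem{yash} M. Yashtini, ``Convergence analysis of a proximal linearized ADMM algorithm for nonconvex nonsmooth optimization,'' arXiv:2009.05361, 2020.

\bibitem{abs} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods,'' \emph{Math. Program.}, vol. 137, pp. 91--129, 2013.

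\bibitem{bst} J. Bolte, S. Sabach, and M. Teboulle, ``Proximal alternating linearized minimization for nonconvex and nonsmooth problems,'' \emph{Math. Program.}, vol. 146, pp. 459--494, 2014.

\bibitem{qiu} J. Qiu, B. Ma, X. Li, and A. Milzarek, ``A KL-based analysis framework with applications to non-descent optimization methods,'' arXiv:2406.02273, 2024.

\bibitem{lin} H. Lin, J. Yang, S. Chen, and S. Ma, ``Fixed-parameter ADMM for nonconvex nonsmooth optimization,'' arXiv:2612.33172, 2026.

\bibitem{fs} E. Feireisl and F. Simondon, ``Convergence for semilinear degenerate parabolic equations in several space dimensions,'' \emph{J. Dynam. Differential Equations}, vol. 12, pp. 647--673, 2000.

\bibitem{lp2} G. Li and T. K. Pong, ``Calculus of the exponent of Kurdyka--{\L}ojasiewicz inequality and its applications to linear convergence of first-order methods,'' \emph{Found. Comput. Math.}, vol. 18, pp. 1199--1232, 2018.

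\bibitem{huang} J. Huang, Y. Jiao, B. Jin, J. Liu, X. Lu, and C. Yang, ``A unified primal dual active set algorithm for nonconvex sparse recovery,'' arXiv:1310.1147.

\bibitem{rw} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}. Springer, 1998.

\bibitem{wilkie} A. J. Wilkie, ``Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function,'' \emph{J. Amer. Math. Soc.}, vol. 9, pp. 1051--1094, 1996.

\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, ``Clarke subgradients of stratifiable functions,'' \emph{SIAM J. Optim.}, vol. 18, pp. 556--572, 2007.

\bibitem{abrs} H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, ``Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka--{\L}ojasiewicz inequality,'' \emph{Math. Oper. Res.}, vol. 35, pp. 438--457, 2010.

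\bibitem{ama} P.-A. Absil, R. Mahony, and B. Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol. 16, pp. 531--547, 2005.

\bibitem{bnoll} H. H. Bauschke and D. Noll, ``On cluster points of alternating projections,'' \emph{Serdica Math. J.}, vol. 39, 2013.

\end{thebibliography}

\end{document}
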